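# Globally Optimal Descent with Boundedly Many Arcs under Wind, Arrival Time, and Emission Constraints

Claude

*Autonomous unpublished manuscript*

The structure of globally optimal descents is studied when the arrival time, the range, the fuel burn, and any number of emissions may all be constrained. The aircraft is a point of constant mass that does not climb. Its controls are the flight path angle and power settings that enter affinely. The performance data and the flight envelope are piecewise analytic, and the flight time is bounded. The wind is a continuous function of altitude, has a fixed bound below the airspeed, and is a polynomial of bounded degree in each of $n$ layers. We prove that every descent can be replaced by one that has at most $Nn$ analytic arcs and the same end states, time, range, fuel, and emissions. The constant $N$, which we do not compute, is independent of the wind profile, its shear, the cost, and the constraint levels. Hence every feasible problem has a global optimum without chattering. No convexity, normality, or Legendre–Clebsch condition is assumed. The result follows from a general theorem on constrained planar analytic systems that have a locally monotone coordinate and carry any number of integrals.

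## Nomenclature

| | | |
|---|---|---|
| $\tilde D$ | = | Drag minus thrust |
| $h$ | = | Altitude |
| $K$ | = | Vector of fuel and emission rates |
| $m$ | = | Aircraft mass |
| $n$ | = | Number of wind layers |
| $u$ | = | Thrust and speed brake setting |
| $V_T$ | = | True airspeed |
| $W_h, W_c$ | = | Along track and cross track wind |
| $y$ | = | Vector of totals (time, distance, fuel, emissions) |
| $\gamma$ | = | Aerodynamic flight path angle |
| $\psi_w$ | = | Angle between airspeed and ground speed |
| $\omega$ | = | End data of a trajectory |

## I. Introduction

A Flight Management System represents a descent as a finite list of segments. Optimal control does not promise a solution of this form. Even a polynomial problem with two states can have a unique optimal control that switches infinitely often [1]. It is therefore a basic question whether anything is lost by restricting a descent to a bounded number of segments, especially when it must also meet a required time of arrival (RTA) and environmental limits.

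Early studies used the energy state approximation [2] and treated a fixed arrival time by adjusting the weight on time in the cost [3]. Franco et al. [4] analyzed singular arcs for unpowered descent in wind. Park and Clarke [5] added cross wind, envelope limits, and emission costs. They built idle descents with free arrival time from bang, singular, and boundary arcs, and checked the necessary conditions numerically. Cots et al. [6] classified such structures for the climb. These analyses presuppose a finite arc structure. The junction theorems [7, 8] used in [5] concern piecewise regular controls, as do the recent second order conditions of Agrachev and Motta [9].

General finiteness theorems are available mainly in low dimension. The closest earlier result is that of Sussmann [10], for time optimal control of analytic single input systems in the plane, without state or integral constraints. Agrachev and Sigalotti [11] treated dimension three under nondegeneracy conditions. For single input systems of arbitrary dimension, analyticity gives a control that is analytic on an open dense set [12], and genericity gives a countable set of switchings [13]. Each integral constraint adds a dimension, so none of these results bounds the number of arcs in a constrained descent. Nor can such constraints in general be replaced by weights in the cost (section V.A).

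This paper proves such a bound for any number of integral constraints. The model is the constant mass model of [5], with piecewise analytic data and layered polynomial wind. It is extended to allow thrust and speed brakes that enter affinely, so level segments and step-down descents are among the competitors. The underlying result, Theorem 2, applies to constrained planar analytic systems with finitely many modes and a locally monotone coordinate, augmented by any number of integrals. It shows that one finite-dimensional family of trajectories covers the entire attainable set.

Several ingredients are classical. The use of subanalytic geometry follows Sussmann [10], and the singular curves are those of Miele's method [14]. Exchanging the pieces between crossings of two minimizers is the device of Aubry and Le Daeron [15]. The lexicographic selection in Lemma 2 is due to Olech [16]. Using more variations than constraints parallels the usual comparison of index and corank [9]. The new step is Lemma 5. It turns many oscillations of one minimizer into a continuous family of crossing trajectories, and then combines exchanges so that all the integrals are preserved to first order.

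Section II states the problem and the main result, and section III contains the proof. Section IV gives consequences for trajectory generation. Section V shows by examples why the assumptions are needed, and section VI concludes.

## II. Optimal Control Problem Formulation

### A. Flight Dynamic Model

Following [5], the equations of motion are

$$\dot V_T=-\frac{\tilde D(V_T,h,u)}{m}-G\gamma,\qquad \dot h=V_T\gamma, \tag{1}$$

$$G=g+V_T\Big(\cos\psi_w\frac{dW_h}{dh}+\sin\psi_w\frac{dW_c}{dh}\Big).$$

Here $\cos\psi_w>0$ and $\sin\psi_w=\pm W_c/V_T$, with a fixed sign convention. The *totals* are defined by

$$\dot y=\big(1,\;V_T\cos\psi_w+W_h,\;K(V_T,h,u)\big),\qquad y(0)=0, \tag{2}$$

where $K$ has any finite number of components. We make two assumptions.

- **Aircraft.** The flight envelope $\mathcal E$ is a compact subanalytic subset of the half plane $V_T>0$. The setting $u$ lies in a compact convex polytope $U$, and $\tilde D$ and $K$ are affine in $u$. Their coefficients are piecewise analytic. That is, $\mathcal E$ is a finite union of compact subanalytic sets, on each of which the coefficients agree with functions analytic in a neighborhood.
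- **Wind.** The functions $W_h$ and $W_c$ are continuous in $h$ and bounded in absolute value by $W_{max}<\min_{\mathcal E}V_T$. The altitude range is divided into $n$ layers, on each of which they are polynomials of degree at most $d$.

Calibrated airspeed and Mach limits in the standard atmosphere define such an envelope. A linearly interpolated forecast has $d=1$. The layers may be arbitrarily thin, so the shear may be arbitrarily large. Idle descent is the case in which $U$ is a point.

### B. Constraints and Cost Indices

A *descent* is a solution of Eqs. (1) and (2) on $[0,t_f]$, with measurable controls and $t_f\le t_{max}$, that satisfies

$$(V_T,h)\in\mathcal E,\quad u\in U,\quad \gamma_{min}\le\gamma\le\gamma_{max},\quad ROD_{min}\le-\dot h\le ROD_{max}. \tag{3}$$

We assume $\gamma_{min}\le\gamma_{max}\le0$ and $0\le ROD_{min}\le ROD_{max}$. The *end data* of a descent are

$$\omega=\big(V_T(0),h(0),V_T(t_f),h(t_f),y(t_f)\big).$$

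**Problem 1.** *Minimize $\Phi(\omega)$ over all descents with $\omega\in\mathcal C$, where $\Phi$ is lower semicontinuous and $\mathcal C$ is closed.*

The fuel and emission problems of [5] are of this form, with $\Phi$ linear. So are problems with an RTA, a fixed top of descent, and limits on several emissions at once.

### C. Main Result

An *arc* is an open time interval on which the state and the controls are analytic, and each constraint in Eq. (3) is either always or never active. A descent *has at most $j$ arcs* if $j$ arcs cover $[0,t_f]$ up to finitely many points.

**Theorem 1.** *Under the assumptions above there is an integer $N$, depending only on the aircraft data, the constraints in Eq. (3), $t_{max}$, $d$, and $W_{max}$, with the following property. In any wind with $n$ layers, every descent has the same end data as a descent with at most $Nn$ arcs. Whenever Problem 1 is feasible, it has a global minimizer with at most $Nn$ arcs.*

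The theorem can be applied between successive waypoints. It therefore also covers finitely many crossing restrictions, each of which adds at most $N$ arcs. If the minimizer is not unique, the theorem makes no assertion about the other minimizers.

## III. Analysis of the Optimal Trajectory

### A. General Problem

We write *subanalytic* for globally subanalytic, that is, definable in the structure $\mathbb R_{an}$. We write *definable* for definable in the larger o-minimal structure $\mathbb R_{an,\exp}$. A family of functions is subanalytic or definable if it has that property jointly in its variable and finitely many parameters. The following facts are used.

- **(F1)** [17–19] Both classes are closed under first order definitions, hence under limits, derivatives, and infima. Both admit choice functions. Finitely many functions of either class are analytic on the cells of a finite cylindrical decomposition. In particular, the functions of one variable in a family have a uniformly bounded number of intervals of analyticity and monotonicity. The frontier $\bar Z\setminus Z$ of a nonempty set $Z$ has smaller dimension than $Z$.
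- **(F2)** [19] A closed subanalytic set is the zero set of a nonnegative subanalytic $C^1$ function.
- **(F3)** [20] The integral of a subanalytic family of integrable functions is a definable function of the parameters.

Let $q\in\mathbb R^2$, and let $\theta$ be a constant parameter vector. For $i=1,\dots,k$, a *mode* consists of a compact subanalytic set $E_i$ of points $(q,\theta)$, a planar vector field $X_i(q,\theta)$, and a vector $\ell_i(q,\theta)$ of any fixed dimension. Both $X_i$ and $\ell_i$ are analytic near $E_i$. A *trajectory* is a solution of

$$\dot q=\sum_i\alpha_iX_i,\qquad \dot y=\sum_i\alpha_i\ell_i,\qquad y(0)=0. \tag{4}$$

The weights $\alpha_i(t)\ge0$ are measurable and sum to one, and $\alpha_i(t)=0$ for almost every $t$ with $(q(t),\theta)\notin E_i$. The end data are $\omega=(\theta,t_f,q(0),q(t_f),y(t_f))$. We assume a locally monotone coordinate:

**(M)** *For every point of $\bigcup E_i$ there is a nonzero $\xi\in\mathbb R^2$ such that $\xi\cdot X_i\ge0$ near that point, for every $i$ such that $E_i$ contains the point.*

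By separation, (M) holds at any point where zero is not in the convex hull of the available $X_i$.

**Theorem 2.** *Assume (M) and fix $t_{max}$. There is a definable family of trajectories, with their weights, that realizes the end data of every trajectory with $t_f\le t_{max}$. Consequently, the set of these end data is definable, and each of its points is attained with a uniformly bounded number of analytic pieces. This set is also compact.*

The proof occupies subsections B to F. It uses two elementary properties of definable functions.

**Lemma 1.** *Let $S$ be a bounded open interval.*

*(a) If $F(s,z)$ is definable and bounded on $S\times[z_0,z_1]$, and Lipschitz in $z$ uniformly in $s$, then it is Lipschitz on $S'\times[z_0,z_1]$ for some open interval $S'\subset S$.*

*(b) Let $F(s,s')=-F(s',s)$ be definable on $S\times S$, with $|F|\le C|s-s'|^j$ for a positive integer $j$. For all but finitely many $s$ there is a constant $c$ such that $F(s,s+t)=c\,\mathrm{sgn}(t)|t|^j+o(|t|^j)$.*

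*Proof.* (a) After shrinking $S$, the function $F$ is $C^1$ off finitely many continuous graphs $z=\zeta(s)$. The Lipschitz bound in $z$ then makes it continuous everywhere.

Suppose that $\sup_z|\partial_sF|$, taken off these graphs, is infinite on an interval of $s$. Choose $z_R(s)$, definable in $(R,s)$, at which $|\partial_sF|\ge R$. For all but finitely many $s$,

$$R\le\Big|\frac{d}{ds}F(s,z_R(s))\Big|+C|z_R'(s)|.$$

The two functions being differentiated are uniformly bounded and have boundedly many intervals of monotonicity. The integral of the right side is thus bounded independently of $R$, which is impossible.

Hence $\partial_sF$ is bounded over some subinterval $S'$. All but finitely many lines $z=\text{const}$ meet the graphs in finite sets, so the Lipschitz bound follows by continuity.

(b) The quotient $F(s,s')/(s'-s)^j$ is bounded on $\{s<s'\}$. For all but finitely many $s$ it is continuous on a half neighborhood of $(s,s)$, so its cluster set there is connected. The frontier of its graph has dimension at most one. Therefore the cluster set is a single point $c$ for all but finitely many $s$. Antisymmetry gives the expansion for both signs of $t$. $\square$

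### B. Reduction to an Unconstrained Scalar Problem

Fix a point of $\bigcup E_i$, and discard the modes whose sets $E_i$ do not contain it. Choose linear coordinates $q=(z,v)$ with $z=\xi\cdot q$. Write $X_i=(X_i^z,X_i^v)$, and put $X_i^\varepsilon=X_i+(\varepsilon,0)$ for $0\le\varepsilon\le1$. There are closed boxes $B'\subset\operatorname{int}B$ centered at the point, and a time $\tau>0$, with these properties:

- The box $B$ misses the discarded sets. The remaining modes are analytic near $B$, and $X_i^z\ge0$ on $B$.
- Every solution of $\dot q=\sum\alpha_iX_i^\varepsilon$ that starts in $B'$ stays in $\operatorname{int}B$ up to time $2\tau$.
- The flow of $X_i^\varepsilon$ is analytic in $(t,q,\theta,\varepsilon)$ near $[0,2\tau]\times B\times[0,1]$, and so is subanalytic on that set.

Finitely many boxes $B'$ cover $\bigcup E_i$. Any trajectory can thus be cut into boundedly many pieces, each starting in some $B'$ and lasting at most the corresponding $\tau$. It suffices to treat one such piece.

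We now turn all state and mixed constraints into one more integral. By (F2), let $d_i\ge0$ be a subanalytic $C^1$ function with zero set $E_i$. Replace $\ell_i$ by

$$\hat\ell_i=(\ell_i,\,1,\,X_i^v,\,d_i).$$

The new totals $\hat y$ record $y$, the duration, the change in $v$, and the *violation* $\nu=\int\sum\alpha_id_i\,dt$. From now on all remaining modes are allowed throughout $B$. The original restriction on the weights is equivalent to $\nu=0$. Let $M-1$ be the dimension of $\hat y$.

For $\varepsilon>0$ we can use $z$ as the independent variable. Put

$$r_i=X_i^z+\varepsilon,\qquad f_i=X_i^v/r_i,\qquad Q_i=\hat\ell_i/r_i.$$

After $\alpha_i$ is replaced by $\alpha_ir_i/\sum_j\alpha_jr_j$, the equations for the fields $X_i^\varepsilon$ become

$$v'=\sum_i\alpha_if_i(z,v),\qquad \hat y'=\sum_i\alpha_iQ_i(z,v). \tag{5}$$

A *process* is a solution of Eq. (5) on a compact interval, with graph in $B$. Its *path* is the function $v(z)$. The parameters $\theta$ and $\varepsilon$ are regarded as part of both. The main work is to prove the following approximate statement, uniformly in $\varepsilon$.

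**Proposition 1.** *There is a subanalytic family of processes with the following property. Let a process with $0<\varepsilon\le1$ start in $B'$, last at most $\tau$, and have totals $y^*$. Then the family contains processes with the same $\theta$, $\varepsilon$, initial point, and interval $[z_0,z_1]$, whose totals are arbitrarily close to $y^*$.*

It is enough to control the paths, because the weights can be chosen afterwards.

**Lemma 2.** *For every subanalytic family of paths there is a subanalytic family of processes such that any process with path in the first family has the same path and totals as a member of the second.*

*Proof.* Fix the path of such a process. Let $C(z)$ be the compact convex set of weights with $\sum\alpha_if_i=v'(z)$. It is nonempty for almost all $z$, and hence for all but finitely many. The set $Y$ of totals of its measurable selections is convex, and it is compact by weak-* compactness.

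An extreme point of $Y$ is the lexicographic maximum of $Y$ in suitable linear coordinates. To see this, take a supporting hyperplane and use induction on the dimension. That maximum is attained by maximizing $\sum\alpha_iQ_i$ lexicographically over $C(z)$ at each $z$. The maximizer can be chosen subanalytic in $z$, the coordinates, and the parameters of the path. Finally, every point of $Y$ is a convex combination of $M$ extreme points, and the same combination of the weights attains it. $\square$

### C. Necessary Conditions

Define the *moments* of a path by

$$A=\int(1,z,\dots,z^{M-1})\,v(z)\,dz\in\mathbb R^M.$$

There is one more moment than there are totals. For $\lambda\in\mathbb R^{M-1}$ and $\mu\in\mathbb R^M$, write $\mu(z)=\sum_{j=0}^{M-1}\mu_jz^j$ and

$$L_i=\lambda\cdot Q_i+\mu(z)v,\qquad H_i=pf_i-L_i.$$

Where $f_i\ne f_j$, put

$$\pi_{ij}=\frac{L_i-L_j}{f_i-f_j},\qquad \kappa_{ij}=\pi_{ij}f_i-L_i,\qquad \Gamma_{ij}=-\partial_z\pi_{ij}-\partial_v\kappa_{ij}. \tag{6}$$

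The equation $\Gamma_{ij}=0$ describes the singular arcs that mix modes $i$ and $j$.

**Lemma 3.** *In the setting of Proposition 1, there is a process with the same $\theta$, $\varepsilon$, initial point, and interval, with duration less than $2\tau$ and totals as close to $y^*$ as desired, for which the following hold with some $\lambda$, $\mu$, and $\delta>0$.*

*(a) Passing to any other process with the same $\theta$, $\varepsilon$, initial point, and interval changes the totals and moments by amounts that satisfy*

$$\lambda\cdot\Delta\hat y+\mu\cdot\Delta A\;\ge\;\frac\delta2|\Delta A|^2-\frac12|\Delta\hat y|^2. \tag{7}$$

*(b) No $\Gamma_{ij}$ vanishes on a nonempty open subset of the plane.*

*(c) There is a Lipschitz costate $p$ with $p'=-\sum\alpha_i\partial_vH_i$, and almost everywhere only modes that maximize $H_i$ have positive weight.*

*Proof.* We have $\Gamma_{ij}=\lambda\cdot\Gamma^0_{ij}(z,v)+\mu(z)$, where $\Gamma^0_{ij}$ is subanalytic and independent of $\lambda$ and $\mu$. It is analytic on finitely many connected open sets whose union is dense in its domain. If $\Gamma_{ij}$ vanishes on an open set, it vanishes on one of these sets. That condition is linear in $(\lambda,\mu)$ and determines $\mu$ from $\lambda$. Hence (b) holds for every $\lambda$, unless $\mu$ lies in a finite union $\Sigma$ of subspaces of dimension at most $M-1$.

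The moments of all processes are bounded. We can therefore choose $A_0$ so far from $\Sigma$ that $A_0-A\notin\Sigma$ for every process. Minimize

$$\tfrac12|\hat y-y^*|^2-\tfrac\delta2|A-A_0|^2$$

over the processes with the given initial point and interval. A minimizer exists by uniform compactness of the paths and weak-* compactness of the weights. Comparison with the given process shows that $|\hat y-y^*|^2=O(\delta)$. For small $\delta$ its duration is less than $2\tau$, so its graph lies in $\operatorname{int}B$.

Set $\lambda=\hat y-y^*$ and $\mu=\delta(A_0-A)\notin\Sigma$. This gives (b), and expanding the two squares gives (a). Part (c) is the maximum principle for a problem with free final state. $\square$

We call this process *the minimizer*. In what follows, a *bounded number* is one with a bound independent of the minimizer and of $\theta,\varepsilon,\lambda,\mu,\delta$.

### D. Interior Arcs

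Apply subanalytic cell decomposition with parameters $(\theta,\varepsilon,\lambda,\mu)$. A bounded number of points cuts the $z$ axis into open intervals, called *slabs*. Over each slab a bounded number of disjoint analytic graphs $v=\phi(z)$, called *walls*, cuts the box into open *cells*. We require each of the following functions, where it is defined, to have constant sign ($+$, $-$, or $0$) on each cell:

$$f_i-f_j,\qquad L_i-L_j,\qquad r_i-r_j,\qquad \Gamma_{ij},\qquad \pi_{ij}f_l-L_l-\kappa_{ij}.$$

We also require $f_i(z,\phi(z))-\phi'(z)$ to have constant sign along each wall. By Lemma 3(b), the sign of $\Gamma_{ij}$ on a cell is not zero.

Call $p$ a *kink* at $(z,v)$ if $\max_iH_i$ is attained by two modes with different slopes $f_i\ne f_j$. Then $p=\pi_{ij}$, so there are at most $k^2$ kinks at each point.

An *elementary arc* is a solution of $v'=f_i$, $p'=-\partial_vH_i$ for a single mode $i$, whose graph lies in $\operatorname{int}B$ and is an orbit segment of $X_i^\varepsilon$ lasting less than $2\tau$. The paths of elementary arcs form a subanalytic family. The pairs $(v,p)$ form a definable family by (F3), since $(pw)'=w\,\partial_vL_i$, where $w>0$ is the derivative of $v$ with respect to its initial value.

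For $a$ in a slab, consider the elementary arcs on intervals $[a,b]$ in that slab, $b>a$, such that:

- at $a$, the path is on a wall and $p$ is a kink;
- on $(a,b)$, the path is off the walls and $p$ is not a kink;
- at $b$, the path is on a wall or $p$ is a kink.

There are finitely many, since the initial wall, the kink, and the mode determine the arc. Let $\beta(a)$ be the least of their right ends, or $a+1$ if there are none. Then $\beta$ is definable and $\beta(a)>a$. Subdivide the slabs at a bounded number of points so that $\beta$ is continuous on each.

Let $J$ be the intersection of a slab with $(z_0,z_1)$. A *contact* is a point of $J$ at which the minimizer is on a wall. An *excursion* is a component of the remainder of $J$. The graph over an excursion lies in one cell.

**Lemma 4.** *(a) Each excursion consists of at most $k^2+1$ elementary arcs.*

*(b) If $(a,b)$ is an excursion with $[a,b]\subset J$, and $a$ is not an isolated contact, then $b\ge\beta(a)$.*

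*Proof.* (a) Suppose that a kink with modes $i,j$ occurs on the excursion. Then $\pi_{ij}f_l-L_l\le\kappa_{ij}$ for all $l$ at that point, and hence on the whole cell. Put $\sigma=p-\pi_{ij}(z,v(z))$. Near any zero of $\sigma$, a mode $l$ can be maximizing only if $\pi_{ij}f_l-L_l=\kappa_{ij}$ on the cell. For such modes,

$$H_l=(p-\pi_{ij})f_l+\kappa_{ij}.$$

Substitution in the costate equation gives

$$\sigma'=\Gamma_{ij}-\sigma\sum_l\alpha_l\,\partial_vf_l. \tag{8}$$

Thus $\sigma$ is strictly monotone near each of its zeros, always in the same direction, and so it has at most one zero. The excursion therefore has at most $k^2$ kink times.

Between kink times the maximizing modes at a point share the values of $f_l$ and $L_l$, so they share the function $H_l$ on the cell. The set of maximizing modes is then locally constant, and hence constant. Take the mode $i$ in this set with the largest $r_i$. The pair $(v,p)$ solves the equations of mode $i$. Moreover $dt/dz=\sum\alpha_l/r_l\ge1/r_i$, so the orbit of $X_i^\varepsilon$ lasts less than $2\tau$.

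(b) Let $\phi$ be the wall at $a$, and suppose that $p(a)$ is not a kink. Only the modes that maximize at $a$ are used near $a$, and they have a common slope at $a$.

If this slope differs from $\phi'(a)$, then $v-\phi$ is strictly monotone near $a$, and the contact is isolated. If it equals $\phi'(a)$, all these modes are tangent to the wall throughout the slab. Then $|(v-\phi)'|\le C|v-\phi|$, so $v=\phi$ near $a$.

Both cases contradict the hypotheses. Hence $p(a)$ is a kink, and the first elementary arc of the excursion is one of those that define $\beta(a)$. $\square$

### E. Number of Junctions

An *accumulation point* is a point of $J$ each of whose neighborhoods meets infinitely many excursions.

**Lemma 5.** *There is a bounded number $N_1$ such that any open interval $J'\subset J$ without accumulation points contains at most $N_1$ excursions.*

*Proof.* We show that too many excursions lead to a violation of Eq. (7).

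**STEP 1. Blocks.** Ignore the first and last excursions in $J'$, if they exist. Between two successive excursions the path follows one wall, possibly for zero length. Let $R$ bound the number of walls over a slab.

Among any $R(3M+1)$ successive excursions, at least $3M+1$ start on the same wall $\phi$. The stretch that they cover therefore contains $3M$ components

$$(a_1,b_1),\ \dots,\ (a_{3M},b_{3M})$$

of $\{v\ne\phi\}$, listed from left to right, with $v=\phi$ at their ends. By Lemma 4(a), the restriction of $v$ to $[a_1,b_{3M}]$ belongs to a fixed subanalytic family of paths. Let $\mathcal P$ be the corresponding family of processes from Lemma 2.

For given $(\theta,\varepsilon,\lambda,\mu,\delta)$, consider members of $\mathcal P$ with these values of $\theta$ and $\varepsilon$. Define a *block* to be such a member on an interval $[a_1,b_{3M}]$ in a slab, with a wall and $3M$ marked components as above, that has the following property:

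> Equation (7) holds whenever the process is replaced, on at most $M$ disjoint subintervals, by restrictions of such members whose paths agree with its path at the ends of those subintervals.

By (F3), being a block is a definable condition. Each stretch above yields a block. Indeed, the weights of the minimizer on $[a_1,b_{3M}]$ can be changed to those of a member of $\mathcal P$ without changing $\hat y$ or $A$, and Lemma 3(a) then applies. So if $J'$ contains sufficiently many excursions, there are as many blocks as we wish with pairwise disjoint closed intervals.

**STEP 2. A sliding family.** Take finitely many such blocks, and let $\eta>0$ be smaller than the gaps between them. For every $s$ that is the left end of some block, choose a block $P_s$ with left end $s$ whose right end is within $\eta$ of the infimum over such blocks. Make the choice definable in $s$, $\eta$, and the other parameters. Denote the path of $P_s$ by $v_s$.

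The set of these $s$ splits into a bounded number of points and open intervals with the following properties. On each interval, the wall and the signs of $v_s-\phi$ on the marked components are fixed. Also, each $a_j(s)$ and $b_j(s)$ is continuous, and either constant or strictly monotone.

If there are more disjoint blocks than pieces, two of their left ends $s_1<s_2$ lie in one interval $S$. By the choice of $\eta$, the block $P_{s_1}$ ends before $s_2$. Hence *all* the functions $a_j(s)$ and $b_j(s)$ are strictly increasing on $S$.

It remains to show that such a family cannot exist. The parameters are now fixed, and constants may depend on them.

**STEP 3. Exchanges.** Shrink $S$ so that, for all $s<s'$ in $S$ and all $j$,

$$a_j(s)<a_j(s')<b_j(s)<b_j(s').$$

At $a_j(s')$ only $v_{s'}$ is on the wall $\phi$, and at $b_j(s)$ only $v_s$ is. So $v_{s'}-v_s$ has opposite signs at these two points, and it vanishes between them.

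For $j=1,\dots,M$, let $I_j(s,s')=I_j(s',s)$ be the component of $\{v_s\ne v_{s'}\}$ that contains $b_{3j-2}(s)$, where $s<s'$. The two paths agree at its ends. For either order of $s$ and $s'$, it lies in

$$Z_j(s)=[a_{3j-2}(s),\,b_{3j-1}(s)].$$

The $M$ intervals $Z_j(s)$ are pairwise disjoint.

Let $Y_j(s,s')$ and $A_j(s,s')$ be the changes in the totals and moments when $P_s$ is replaced by $P_{s'}$ on $I_j$. Put $\Lambda_j=\lambda\cdot Y_j+\mu\cdot A_j$. These functions are definable and antisymmetric in $(s,s')$.

Apply Lemma 1(a) to the paths and running totals of $P_s$, extended as constants outside their intervals. After shrinking $S$, we obtain $|Y_j|+|A_j|\le C|s-s'|$. Equation (7), applied once to $P_s$ and once to $P_{s'}$, gives $|\Lambda_j|\le\frac12|Y_j|^2$.

We also need a lower bound. Write $b=b_{3j-2}$, and suppose that $v_s>\phi$ just to the left of $b(s)$. The other sign is symmetric. By cell decomposition we may shrink $S$ and find $\rho>0$ such that, on $\{b(s)-\rho<z<b(s)\}$, the function $v_s(z)$ is analytic in $(s,z)$ and $\partial_sv_s$ has constant sign.

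At the fixed point $z=b(s)$, the value $v_{s'}(z)$ rises from $\phi(z)$ as $s'$ increases from $s$. So this sign is positive. For $s'$ near $s$, it follows that $I_j(s,s')$ contains $[b(s)-\rho/2,\,b(s)-\rho/4]$, and that

$$\int_{I_j}|v_{s'}-v_s|\,dz\ge c\,|s'-s|,\qquad c>0. \tag{9}$$

**STEP 4. Cancellation of the totals.** By Lemma 1(b), there is an $s\in S$ such that, for every $j$ and both signs of $t$,

$$Y_j(s,s+t)=t\bar Y_j+o(t),\qquad A_j(s,s+t)=t\bar A_j+o(t),$$

$$\Lambda_j(s,s+t)=\chi_j\,t|t|+o(t^2).$$

The vectors $\bar A_1,\dots,\bar A_M$ are linearly independent. Otherwise the coefficient vector of some nonzero polynomial of degree less than $M$ would annihilate them all. This polynomial has no zero on at least one of the $M$ disjoint intervals $Z_j(s)$. Since $v_{s+t}-v_s$ has one sign on $I_j$, Eq. (9) shows that it does not annihilate that $\bar A_j$.

In contrast, the $M$ vectors $\bar Y_j\in\mathbb R^{M-1}$ are dependent. Choose $(c_1,\dots,c_M)\ne0$ with $\sum c_j\bar Y_j=0$. Reversing all signs if necessary, we may assume $\sum\chi_jc_j|c_j|\le0$.

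For small $t>0$, replace $P_s$ by $P_{s+c_jt}$ on $I_j(s,s+c_jt)$, for every $j$ with $c_j\ne0$. These intervals are disjoint, and $\Delta\hat y=o(t)$. Divide Eq. (7) by $t^2$ and let $t\to0$. The result is

$$0\;\ge\;\sum_j\chi_jc_j|c_j|\;\ge\;\frac\delta2\Big|\sum_jc_j\bar A_j\Big|^2\;>\;0,$$

a contradiction. $\square$

*Proof of Proposition 1.* Let $Z$ be the set of accumulation points. It is closed in $J$, and its points are nonisolated contacts. Each excursion lies in a component of $J\setminus Z$, and by Lemma 5 each component contains at most $N_1$ of them.

Suppose that $z_*\in Z$. Every neighborhood of $z_*$ then meets infinitely many components that contain an excursion. Since these are disjoint intervals, every neighborhood contains such a component entirely, with both ends in $Z$.

Let $(a,b)$ be the first excursion in that component. Either $a\in Z$, or the path follows a wall just before $a$. In both cases $a$ is not an isolated contact, so $b\ge\beta(a)$ by Lemma 4(b). Shrinking the neighborhood and using the continuity of $\beta$ gives $z_*\ge\beta(z_*)$, which is false.

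Hence $Z$ is empty, and $J$ contains at most $N_1$ excursions. The whole path of the minimizer thus consists of a bounded number of elementary arcs and wall segments. It belongs to a fixed subanalytic family, and Lemma 2 completes the proof. $\square$

### F. Proof of Theorem 2

We first note a closure property. Consider a sequence of time-parametrized solutions for the fields $X_i^\varepsilon$ in $B$, with bounded duration, along which $\varepsilon\to0$ and $\nu\to0$. A subsequence converges uniformly, and its weights converge weak-*. The limit satisfies Eq. (4) and $\int\sum\alpha_id_i\,dt=0$, so it is a trajectory. With $\varepsilon=\nu=0$, this proves the compactness assertion.

Now parametrize the family of Proposition 1 by time. By (F3), it becomes a definable family $\mathcal F$. Keep only the members that last less than $2\tau$, and extend their states as constants to $[0,2\tau]$. These states are uniformly Lipschitz in time.

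Let $\Omega$ be the set of end data $\omega$, starting in $B'$ and with $0<t_f\le\tau$, that have the following property. For every $\eta>0$, some member of $\mathcal F$ has $\varepsilon<\eta$, $\nu<\eta$, and end data within $\eta$ of $\omega$. The set $\Omega$ is definable.

It contains the end data of every trajectory that starts in $B'$ and has $0<t_f\le\tau$. Indeed, apply the weights of that trajectory to the fields $X_i^\varepsilon$. The end data change by $O(\varepsilon)$, the violation is $O(\varepsilon)$, and Proposition 1 applies.

Choose such a member of $\mathcal F$ definably in $(\omega,\eta)$. A bounded definable function of $\eta$ has a limit as $\eta\to0$. The states therefore converge at each time, and the limit is definable in $(\omega,t)$. By the closure property, the limit is a trajectory with end data $\omega$.

For almost all $t$, and hence for all but finitely many, its derivative is a convex combination of the available modes. A definable choice of the weights completes the local construction. Concatenating a bounded number of these families, and adding the trajectories of zero duration, proves the theorem. $\square$

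### G. Proof of Theorem 1

Altitude does not increase, so a descent splits into at most $n$ pieces, each in one layer. Time spent at a layer boundary can be assigned to either layer, since $\gamma=0$ almost everywhere during that time.

In a layer with top $h_+$ and thickness $\Delta$, write $h=h_+-\Delta z$ with $0\le z\le1$, and put $q=(z,V_T)$. Let $\theta$ consist of $h_+$, $\Delta$, and the coefficients of $W_h$ and $W_c$ as polynomials in $z$. These polynomials are bounded by $W_{max}$ on $[0,1]$. If $\Delta=0$ is included, $\theta$ ranges over a compact semialgebraic set.

At each state, the ends of the admissible interval of $\gamma$ are among

$$\gamma_{min},\qquad\gamma_{max},\qquad-ROD_{min}/V_T,\qquad-ROD_{max}/V_T.$$

Define one mode for each choice of one of these four expressions, a vertex of $U$, and an analytic piece of $\mathcal E$. Its set $E_i$ consists of the points with $0\le z\le1$ at which the state is in that piece and the expression satisfies Eq. (3). Equations (1) and (2) are jointly affine in $(\gamma,u)$. For $\Delta>0$, the convex combinations of the available modes are therefore exactly the admissible velocities.

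Each of the four expressions is either identically zero or satisfies $-V_T\gamma\ge r_0$ on $\mathcal E$, for a fixed $r_0>0$. Multiply the modes of the second kind, including their rates $\dot y$, by $\Delta$. This removes every factor $1/\Delta$, so all modes become analytic up to $\Delta=0$. Condition (M) holds with the coordinate $z$.

For $\Delta>0$, the multiplication only changes the weights and the parametrization of a trajectory. In the new parameter, the level modes are used for a total of at most $t_{max}$. The other modes are used for at most $1/r_0$, because $z$ changes by at most one.

Theorem 2, with horizon $t_{max}+1/r_0$, now gives a single definable family for all layers. Physical time is one of the totals, so it is preserved, and the return to physical time is definable. The controls $\gamma$ and $u$ are the corresponding convex combinations of their values in the modes. By (F1), the members of the family have at most $N$ arcs, for some fixed $N$. Replacing each piece of the descent gives at most $Nn$ arcs.

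In a fixed wind, the set of all end data is obtained by joining finitely many compact sets of end data at the layer boundaries and imposing $t_f\le t_{max}$. It is compact, so $\Phi$ attains its minimum on any nonempty intersection of this set with $\mathcal C$. $\square$

## IV. Optimal Trajectory Generation

### A. A Finite List of Arc Sequences

Fix $n$. Let $\Phi$ and $\mathcal C$ depend definably on finitely many parameters, as they do when fuel is minimized for given end states, RTA, and emission limits. Collect these parameters, the layer boundaries, and the wind coefficients in a vector $\zeta$.

**Corollary 1.** *Under the assumptions of Theorem 1, the set of $\zeta$ for which Problem 1 is feasible is a finite union of analytic cells with the following properties. On each cell the optimal cost is analytic in $\zeta$. On each cell there is also a global minimizer with a fixed number of arcs and a fixed sequence of active constraints, whose junction times are analytic in $\zeta$.*

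*Proof.* Concatenations of at most $n$ members of the family in section III.G form a definable family. It contains a global minimizer for each feasible $\zeta$. Choose one definably. Then take a cylindrical decomposition in $(\zeta,t)$ adapted to its state, controls, cost, and active constraints. $\square$

In particular, the trade-off between fuel, arrival time, and emissions consists of finitely many analytic pieces, whether or not it is convex.

### B. Idle Descent

For idle descent, the arcs are of the three types used by Park and Clarke [5].

**Corollary 2.** *In Theorem 1, let $U$ be a point, let $\tilde D>0$, and let $\tilde D$ and $K$ be analytic within each layer. Fix the end states, and let $\ell^0,\dots,\ell^r$ be linear combinations of the rates in Eq. (2). Suppose that $\int\ell^0dt$ is minimized while the other $r$ integrals are fixed or bounded. Count the duration among them if $t_f=t_{max}$. Then there is a nonzero $\lambda\in\mathbb R^{r+1}$ such that each arc of the minimizer in Theorem 1 is a bang arc, is a boundary arc of $\mathcal E$, or satisfies the singular arc equation*

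$$\Gamma_\lambda:=\frac{\partial}{\partial V_T}\Big(\frac{\ell_\lambda G}{V_T\tilde D}\Big)-\frac{\partial}{\partial h}\Big(\frac{\ell_\lambda}{\tilde D}\Big)=0,\qquad \ell_\lambda=\sum_j\lambda_j\ell^j. \tag{10}$$

*Proof.* Consider the arcs on which no limit on $\gamma$, the rate of descent, or the state is active. On these arcs $\gamma<0$, so $V_T$ is a function of $h$. Equation (1) gives

$$dt=-\frac{m}{\tilde D}\Big(dV_T+\frac{G}{V_T}\,dh\Big).$$

Small smooth perturbations $\delta V_T(h)$ with compact support in these arcs are admissible. Integration by parts shows that the first variation of $\int\ell_\lambda\,dt$ is $-m\int\Gamma_\lambda\,\delta V_T\,dh$.

Suppose that the first variations of the $r+1$ integrals span $\mathbb R^{r+1}$. By the inverse function theorem, the first integral can then be lowered with the others unchanged, contrary to optimality. Hence some $\lambda\ne0$ annihilates all the variations, which gives Eq. (10). $\square$

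For $r=0$, Eq. (10) is the singular arc condition for the problem of [5]. Integral constraints change the weights in this equation and may change the sequence of arcs, but they introduce no new type of arc.

## V. Examples

The examples in subsections A and B are systems in $(z,v)$ on a large box, with a scalar control $|u|\le1$. They concern the scope of Theorem 2.

### A. Constraints Cannot Be Replaced by Weights

Let $\dot z=1$ and $\dot v=u$ on $0\le z\le1$, with $v(0)=v(1)=0$. Minimize $-\int v^2dz$ subject to $\int v\,dz=0$. Every path satisfies $|v|\le w(z):=\min(z,1-z)$, so for any weight $\lambda$,

$$-v^2+\lambda v\ge-w^2-|\lambda|w.$$

The only possible minimizers of the weighted cost are thus $v=\pm w$, and neither meets the constraint. A structure theorem for weighted costs therefore does not describe the constrained optimum.

### B. Role of the Assumptions

*1. Monotonicity.* Fuller's system [1] is $\dot z=v$, $\dot v=u$, $\dot y=z^2$. It satisfies every hypothesis of Theorem 2 except (M). The trajectory that reaches the origin from another point with the least $y$ is unique and switches infinitely often. Its end data cannot be attained with finitely many analytic pieces.

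*2. No feedback from the totals.* The system $\dot z=1$, $\dot v=u$, $\dot y_1=v$, $\dot y_2=y_1^2$ has a monotone coordinate, but it contains Fuller's problem. So Theorem 2 fails if the rates may depend on the totals. An extension to variable mass, or to wind that varies along the track, would have to use further structure.

*3. Analyticity.* Take a zigzag graph with slopes $\pm1$ and infinitely many corners. It is the zero set of a $C^\infty$ function $\ell\ge0$. For $\dot z=1$, $\dot v=u$, $\dot y=\ell(z,v)$, it is the only trajectory between its ends with $y(t_f)=0$.

### C. Number of Wind Layers

Let $ROD_{min}>0$ and $W_c=0$, and let $dW_h/dh$ jump at each layer boundary. By Eq. (1), $\dot V_T$ and $\gamma$ cannot both be continuous at a crossing. Every descent through $n$ such layers has at least $n$ arcs, so the linear growth in Theorem 1 cannot be improved.

## VI. Conclusion

We studied descents of a constant mass aircraft with piecewise analytic data, affine power settings, and bounded flight time, in a bounded layered polynomial wind. A number of arcs proportional to the number of layers reproduces the end states and all totals of any descent. Restricting attention to such descents therefore loses no optimality, whatever the shear and whatever limits are placed on arrival time, range, fuel, and emissions. For a fixed number of layers, a finite list of arc sequences contains a global optimum for all winds and constraint levels.

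The proof gives neither a numerical value of $N$ nor a procedure for selecting the best sequence. Variable mass and general nonlinear dependence on thrust are not covered.

## References

[1] Fuller, A. T., "Study of an Optimum Non-linear Control System," *Journal of Electronics and Control*, Vol. 15, 1963.

[2] Erzberger, H., and Lee, H., "Constrained Optimum Trajectories with Specified Range," *Journal of Guidance and Control*, Vol. 3, 1980.

[3] Burrows, J. W., "Fuel-Optimal Aircraft Trajectories with Fixed Arrival Times," *Journal of Guidance, Control, and Dynamics*, Vol. 6, 1983.

[4] Franco, A., Rivas, D., and Valenzuela, A., "Optimization of Unpowered Descents of Commercial Aircraft in Altitude-Dependent Winds," *Journal of Aircraft*, Vol. 49, 2012.

[5] Park, S. G., and Clarke, J.-P., "Vertical Trajectory Optimization to Minimize Environmental Impact in the Presence of Wind," arXiv:1508.01829, 2015.

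[6] Cots, O., Gergaud, J., Goubinat, D., and Wembe, B., "Singular versus Boundary Arcs for Aircraft Trajectory Optimization in Climbing Phase," arXiv:2212.06694, 2022.

[7] McDanell, J. P., and Powers, W. F., "Necessary Conditions for Joining Optimal Singular and Nonsingular Subarcs," *SIAM Journal on Control*, Vol. 9, 1971.

[8] Maurer, H., "On Optimal Control Problems with Bounded State Variables and Control Appearing Linearly," *SIAM Journal on Control and Optimization*, Vol. 15, 1977.

[9] Agrachev, A. A., and Motta, M., "Second Order Optimality Conditions for Piecewise Regular Extremals in Optimal Control," arXiv:2607.10434, 2026.

[10] Sussmann, H. J., "The Structure of Time-Optimal Trajectories for Single-Input Systems in the Plane: The General Real Analytic Case," *SIAM Journal on Control and Optimization*, Vol. 25, 1987.

[11] Agrachev, A. A., and Sigalotti, M., "On the Local Structure of Optimal Trajectories in $\mathbb R^3$," *SIAM Journal on Control and Optimization*, Vol. 42, 2003.

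[12] Sussmann, H. J., "A Weak Regularity Theorem for Real Analytic Optimal Control Problems," *Revista Matemática Iberoamericana*, Vol. 2, 1986.

[13] Boarotto, F., and Sigalotti, M., "Time-Optimal Trajectories of Generic Control-Affine Systems Have at Worst Iterated Fuller Singularities," *Annales de l'Institut Henri Poincaré C*, Vol. 36, 2019, pp. 327–346.

[14] Miele, A., "Extremization of Linear Integrals by Green's Theorem," *Optimization Techniques*, edited by G. Leitmann, Academic Press, 1962.

[15] Aubry, S., and Le Daeron, P. Y., "The Discrete Frenkel–Kontorova Model and Its Extensions I," *Physica D*, Vol. 8, 1983.

[16] Olech, C., "Extremal Solutions of a Control System," *Journal of Differential Equations*, Vol. 2, 1966.

[17] van den Dries, L., *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[18] van den Dries, L., and Miller, C., "On the Real Exponential Field with Restricted Analytic Functions," *Israel Journal of Mathematics*, Vol. 85, 1994.

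[19] van den Dries, L., and Miller, C., "Geometric Categories and O-minimal Structures," *Duke Mathematical Journal*, Vol. 84, 1996.

[20] Comte, G., Lion, J.-M., and Rolin, J.-P., "Nature log-analytique du volume des sous-analytiques," *Illinois Journal of Mathematics*, Vol. 44, 2000.
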